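# Singular arcs and the Talbot effect in the optimal control of the Schrödinger equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for the bilinear Schrödinger equation on $(0,\pi)$, with a smooth potential, a bounded scalar control and no quadratic control cost. For $H^1_0$ data close to a nondegenerate trajectory generated by an interior control, every optimal control has a singular arc. We then allow the initial state and the final target to be of bounded variation with finitely many jumps; a nonzero boundary value counts as a jump. Under nondegeneracy conditions on the potential, the jumps and the horizon $T$, the following dichotomy holds. If $T/\pi$ is irrational, every optimal control is bang-bang. If $T/\pi$ is rational, there is no singular arc either, but near the above trajectory the optimal controls are singular on a nowhere dense set of almost full measure.

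## 1. Introduction

In this paper we show that the structure of the optimal controls of a Schrödinger equation can depend on whether the horizon is a rational multiple of $\pi$.

Fix $T>0$ and a real function $b$ on $(0,\pi)$ whose even $2\pi$-periodic extension is smooth, for instance $b\in C_c^\infty(0,\pi)$. The state equation is
$$i\dot\Psi=-\Psi_{xx}+u(t)b(x)\Psi,\qquad \Psi(t,0)=\Psi(t,\pi)=0,\qquad \Psi(0)=\Psi_0,$$
understood in the semigroup sense. Given $\alpha_1\in\mathbb R$, $u_-<u_+$ and targets $\Psi_d$, $\Psi_{dT}$, the problem is
$$\min_{u\in\mathcal U_{ad}}F(u):=\alpha_1\int_0^Tu\,dt+\frac12\int_0^T\|\Psi-\Psi_d\|^2dt+\frac12\|\Psi(T)-\Psi_{dT}\|^2,\tag{P}$$
where $\|\cdot\|$ is the $L^2$ norm and $\mathcal U_{ad}:=\{u\in L^\infty(0,T):u_-\le u\le u_+\}$.

Aronna, Bonnans and Kröner [1] obtained no-gap second order conditions for (P) with data in $H^1_0$, assuming that the control consists of finitely many boundary and singular arcs. They observed a singular arc numerically and left its existence open. The problem and its first order conditions also make sense for $L^2$ data. We therefore ask: *what becomes of a singular arc when $\Psi_0$ and $\Psi_{dT}$ have jumps, or merely fail to vanish at the boundary?*

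Our results are the following. The running target $\Psi_d$ is always regular (Section 2.1). We call the data *trackable* if $\alpha_1=0$ and the targets come from an $H^1_0$ trajectory issued from $\Psi_0$, with a control that stays away from the bounds and with $b\Psi(t)\neq0$ for all $t$. In (ii) and (iii), $\Psi_0$ and $\Psi_{dT}$ have bounded variation and finitely many jumps.

1. **(i)** For every $T$ and all data in an $H^1_0$ neighbourhood of trackable data, each optimal control consists of one singular arc and at most two boundary arcs (Theorem 6.3). So singular arcs exist for an open set of data.
2. **(ii)** If $T/\pi$ is irrational and $b$ couples the jumps of $\Psi_0$ to those of $\Psi_{dT}$, in the sense of (4.1), each optimal control is bang-bang (Theorem 4.2). No smallness or Diophantine condition is needed.
3. **(iii)** If $T=\pi p/q$ in lowest terms, no optimal control has a singular arc in either of two cases (Theorem 5.2). In the first, both data jump only at $x=0$, $q\nmid48$, and $b$ is not a trigonometric polynomial. In the second, the jumps satisfy a linear independence condition and $b$ is generic.
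4. **(iv)** For nonconstant $b$, the optimal control for trackable data is stable in $L^1$ under perturbations of bounded variation if and only if $T/\pi$ is rational (Theorem 6.4).

Together, (iii) and (iv) give optimal controls with infinitely many boundary arcs, which are singular on a nowhere dense set of positive measure.

We now mention related work. For ordinary differential equations, the stability of bang-singular-bang controls is studied by Felgenhauer [11]. Boarotto and Sigalotti [7] show that time-optimal controls of generic single-input systems are smooth outside a countable set, and Robin et al. [16] exhibit chattering for a three-level quantum system. Lohéac and Tucsnak [13] prove bang-bang properties for time-optimal additive controls of Schrödinger systems. Privat et al. [15] construct data for the wave equation whose optimal observation set is of Cantor type.

The dichotomy between rational and irrational times for the uncontrolled equation is the Talbot effect; see Berry [5], Berry and Klein [6], Oskolkov [14], and Kapitanski and Rodnianski [12]. Ataei [2] treats the density $|\Psi|^2$ for data with jumps. The effect persists under perturbations because the Duhamel term is smoother than the free wave; see Rodnianski [17], Erdoğan and Tzirakis [10], Cho et al. [9] and Boulton et al. [8]. We borrow this principle. Its version for rough controls, Lemma 3.2, is also akin to the regularizing effect of Beauchard and Laurent [4]. To our knowledge, the Talbot effect has not been related before to the structure of optimal controls.

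Section 2 gives the setting and the first order conditions. Section 3 isolates the most singular part of the switching function. Sections 4 and 5 treat irrational and rational horizons. Section 6 deals with the existence and stability of singular controls, and Section 7 gives an example.

## 2. The optimal control problem

### 2.1. Setting

States and targets are identified with their odd extensions to $\mathbb T:=\mathbb R/2\pi\mathbb Z$. The potential $b$ belongs to the Fréchet space $\mathcal B$ of smooth real even functions on $\mathbb T$. We write $H:=-\partial_x^2$, $f=\sum_k\hat f_ke^{ikx}$, and
$$\langle f,g\rangle:=\frac12\int_{\mathbb T}f\bar g\,dx=\pi\sum_k\hat f_k\overline{\hat g_k}.$$
For odd functions this is the scalar product of $L^2(0,\pi)$.

Let $V$ and $W$ be the spaces of odd functions in $H^1(\mathbb T)$ and $BV(\mathbb T)$. Thus $V=H^1_0(0,\pi)$, while an element of $W$ with a nonzero boundary value has a jump there. We always assume that
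$$\Psi_d\in\mathcal D:=\{\Psi_d:\ e^{itH}\Psi_d(t)\in C([0,T];V)\cap W^{1,\infty}(0,T;L^2)\},$$
a space endowed with its natural norm. It contains all trajectories issued from $V$.

For $\Psi_0,\Psi_{dT}\in W$ we set
$$\tilde a_j:=\int_{\mathbb T}e^{-ijx}d\Psi_0(x),\qquad a_j:=\sum_{x\in\mathbb T}\big(\Psi_0(x+)-\Psi_0(x-)\big)e^{-ijx},$$
and define $\tilde c_k$, $c_k$ in the same way from $\Psi_{dT}$. These four sequences are bounded and even. Constants $C$ never depend on $u\in\mathcal U_{ad}$.

Let $U(t,\tau)$ be the propagator of the state equation. It is unitary on $L^2$ and uniformly bounded on $H^1$. We use the following result of Ball, Marsden and Slemrod [3, Theorem 3.6]. For $X=L^2$ or $H^1$, $f\in X$ and fixed $\tau$,
$$u_n\overset{*}{\rightharpoonup}u\quad\Longrightarrow\quad U_n(\cdot,\tau)f\to U(\cdot,\tau)f\ \text{ in }C([0,T];X).\tag{2.1}$$
In particular, (P) has solutions.

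### 2.2. First order optimality conditions

Since $\|\Psi(t)\|$ is constant, the cost is affine in the state. Duhamel's formula gives $DF(u)v=\int_0^T\Lambda v\,dt$, where
$$\Lambda(t):=\alpha_1-\Im\langle b\Psi(t),\Phi(t)\rangle,\qquad \Phi(t):=U(t,T)\Psi_{dT}+\int_t^TU(t,\tau)\Psi_d(\tau)\,d\tau .$$
The continuous function $\Lambda$ is the switching function of [1], where the costate is $(1+T-t)\Psi-\Phi$. Every local solution is *stationary*, that is,
$$u=u_-\ \text{ a.e. on }\{\Lambda>0\},\qquad u=u_+\ \text{ a.e. on }\{\Lambda<0\}.$$

**Definition 2.1.** The *singular set* of $u$ is $\Sigma(u):=\{u_-<u<u_+\}$, defined up to a null set. The control is *bang-bang* if $|\Sigma(u)|=0$. A *singular arc* is a nonempty open interval contained in $\Sigma(u)$. A *boundary arc* is a nonempty open interval on which $u=u_-$ a.e., or $u=u_+$ a.e.

For a stationary control, $\Sigma(u)\subset\{\Lambda=0\}$. In [1] the control must also stay away from the bounds locally on a singular arc. The arcs that we construct have this property.

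## 3. Regularity of the switching function

### 3.1. Commutators

For an operator $L$ put $L_t:=e^{itH}Le^{-itH}$. For the multiplication by a smooth function $f$, testing on exponentials gives
$$(f_tg)(x)=\sum_m\hat f_m\,e^{im^2t+imx}g(x+2mt).\tag{3.1}$$
Let $\beta:=b-\hat b_0$ and $\varphi(t):=\hat b_0\int_0^tu$. Denote by $y$, $z$, $d$ the images of $\Psi$, $\Phi$, $\Psi_d$ under $e^{i\varphi(t)}e^{itH}$. Then
$$\dot y=-iu\beta_ty,\qquad \dot z=-iu\beta_tz-d,\qquad \Lambda=\alpha_1-\Im\langle b_ty,z\rangle.\tag{3.2}$$
The operator $M:=i[H,b]=-i(2b'\partial_x+b'')$ is symmetric, and
$$i[H,M]=-4\partial_xb''\partial_x-b^{(4)},\qquad i[b,M]=-2(b')^2 .$$

**Lemma 3.1.** *If $\Psi_0,\Psi_{dT}\in V$, then $\Lambda\in W^{2,\infty}(0,T)$ and*
$$\dot\Lambda=-\Im\langle M\Psi,\Phi\rangle+\Im\langle b\Psi,\Psi_d\rangle,\qquad \ddot\Lambda=S-Ru,$$
*where*
$$\begin{aligned}R&:=\Re\langle b^2\Psi,\Psi_d\rangle-2\Im\langle (b')^2\Psi,\Phi\rangle,\\ S&:=\Im\big(-4\langle b''\Psi_x,\Phi_x\rangle+\langle b^{(4)}\Psi,\Phi\rangle+2\langle\Psi,M\Psi_d\rangle+\langle b\Psi,(\partial_t+iH)\Psi_d\rangle\big).\end{aligned}$$

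*Proof.* The functions $y,z$ are Lipschitz in $H^1$, and $d$ is Lipschitz in $L^2$ and continuous in $H^1$. For $f,g\in H^1$, the function $\langle b_tf,g\rangle$ is $C^2$, with derivatives $\langle M_tf,g\rangle$ and $\langle (i[H,M])_tf,g\rangle$. It remains to differentiate (3.2) twice. ∎

Here $R$ is the coefficient obtained in [1] by the Goh transform. When both data have jumps, the term $\langle b''\Psi_x,\Phi_x\rangle$ is no longer defined pointwise.

### 3.2. Technical results

Let $P(t,\tau)$ be the propagator of $\dot y=-iu\beta_ty$. The norm $\|g\|_*:=\sup_k(1+|k|)|\hat g_k|$ is invariant under $e^{itH}$ and bounded by $C\|g\|_{BV}$.

**Lemma 3.2.** *Let $\|g\|_*<\infty$ and $r(t):=P(t,\tau)g-g$. Then, for $s,t,\tau\in[0,T]$,*
$$\|r(t)-r(s)\|\le C|t-s|\,\|g\|_*,\qquad \|r(t)-r(s)\|_{H^1}\le C|t-s|^{1/2}\|g\|_* .$$
*If $g\in BV(\mathbb T)$, then also $\|r(t)\|_{W^{1,\infty}}\le C\|g\|_{BV}$.*

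*Proof.* By (3.1), $\beta_t$ is uniformly bounded on $L^2$, $H^1$ and $W^{1,\infty}$. This gives the first estimate. For an interval $J\subset[0,T]$,
$$\int_Ju(\sigma)\beta_\sigma g\,d\sigma=\sum_{m\neq0}\hat b_me^{imx}(\kappa_m*g),$$
where $\kappa_m$ is the density of the image of $u(\sigma)e^{im^2\sigma}\mathbf 1_J\,d\sigma$ under $\sigma\mapsto-2m\sigma\in\mathbb T$. A point has at most $1+|m|T/\pi$ preimages, so $\|\kappa_m\|_\infty\le C$. Also $\|\kappa_m\|_{L^1}\le C|J|$, and hence $\|\kappa_m\|\le C|J|^{1/2}$. Therefore
$$\|\kappa_m*g\|_{H^1}\le C|J|^{1/2}\|g\|_*,\qquad\|\kappa_m*g\|_{W^{1,\infty}}\le C\|g\|_{BV}.$$
So $r_1(t):=-i\int_\tau^tu\beta_\sigma g\,d\sigma$ satisfies the last two estimates. Now
$$r(t)=r_1(t)-i\int_\tau^tu(\sigma)\beta_\sigma r(\sigma)\,d\sigma .$$
Picard iteration bounds $r$ in $H^1$, and in $W^{1,\infty}$ if $g\in BV$. The last integral is then Lipschitz in $H^1$, and the result follows. ∎

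Let $c^{1/2}$ be the space of functions $Y$ on $[0,T]$ such that $\sup_t|Y(t+h)-Y(t)|=o(h^{1/2})$ as $h\downarrow0$.

**Lemma 3.3.** *Let $f,g:[0,T]\to L^2$ be Lipschitz. Assume that $f$ is $\frac12$-Hölder in $H^1$ and that $\sup_t\|g(t)\|_*<\infty$. Then $t\mapsto\langle M_tf(t),g(t)\rangle$ belongs to $c^{1/2}$.*

*Proof.* The increment is
$$\langle M_{t+h}f(t+h),g(t+h)-g(t)\rangle+\langle M_{t+h}(f(t+h)-f(t)),g(t)\rangle+\langle(M_{t+h}-M_t)f(t),g(t)\rangle .$$
The first term is $O(h)$.

In the second, split $g(t)$ at the frequency $N=h^{-1/2}$. The low part is $O(N^{1/2})$ in $H^1$ and the high part is $O(N^{-1/2})$ in $L^2$. As $M$ is symmetric, this term is $O(hN^{1/2}+h^{1/2}N^{-1/2})=O(h^{3/4})$.

With $\omega=k^2-j^2$, the third term is
$$\pi\sum_{j,k}i\omega\,\hat b_{k-j}\,e^{i\omega t}(e^{i\omega h}-1)\hat f_j\overline{\hat g_k}.$$
We have $|\omega|\le2(k-j)^2(1+\min(|j|,|k|))$. So, for any fixed $N\ge1$, the Cauchy–Schwarz inequality bounds it by
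$$C\sum_j\min\big(1,h(1+|j|)\big)|\hat f_j|\le ChN^{1/2}+Ch^{1/2}\Big(\sum_{|j|>N}j^2|\hat f_j|^2\Big)^{1/2}.$$
The range of $f$ is compact in $H^1$, so the last sum tends to zero as $N\to\infty$, uniformly in $t$. ∎

### 3.3. A decomposition

For $\Psi_0,\Psi_{dT}\in W$ define the $2\pi$-periodic distributions
$$\mu_m(t):=\sum_{k\in\mathbb Z}\tilde a_{k-m}\overline{\tilde c_k}\,e^{-iTk^2}e^{im(2k-m)t},\qquad \mu:=\sum_{m\ge1}m^2\hat b_m\mu_m .\tag{3.3}$$
They do not depend on the control. For fixed $m$ the frequencies are distinct integers and the coefficients are bounded, so the primitives of $\mu$ are locally in $L^2$.

**Proposition 3.4.** *Let $\Psi_0,\Psi_{dT}\in W$ and $u\in\mathcal U_{ad}$. Then $\Lambda\in H^1(0,T)$ and*
$$\dot\Lambda=Z+Y,\qquad\text{with}\quad \dot Z=\frac2\pi\Im\big(e^{-i\varphi(T)}\mu\big),\quad Y\in c^{1/2}.$$

*Proof.* Set $r:=y-\Psi_0$ and
$$\rho(t):=z(t)-z(T)=(P(t,T)-I)z(T)+\int_t^TP(t,\tau)d(\tau)\,d\tau .$$
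Since $\|z(T)\|_*=\|\Psi_{dT}\|_*$, Lemma 3.2 shows that $r$ and $\rho$ are Lipschitz in $L^2$ and $\frac12$-Hölder in $H^1$. With $\Gamma(t):=\langle b_t\Psi_0,e^{iTH}\Psi_{dT}\rangle$, we claim that
$$\frac d{dt}\Big(\Lambda+\Im\big(e^{-i\varphi(T)}\Gamma\big)\Big)=-\Im\big(\langle M_tr,z\rangle+\langle\Psi_0,M_t\rho\rangle\big)+\Im\langle b_ty,d\rangle.\tag{3.4}$$
For data in $V$ this follows from Lemma 3.1. In general, replace $\Psi_0$ and $\Psi_{dT}$ by their Fejér means. Then $y$ and $z$ converge in $C([0,T];L^2)$ while $r$ and $\rho$ stay bounded in $H^1$, so (3.4) passes to the limit.

The last term of (3.4) is Lipschitz. By Lemma 3.3, the whole right-hand side belongs to $c^{1/2}$.

Finally, expand $\Gamma$ in a Fourier series. With $m=k-j$ we have $(k^2-j^2)^2=4m^2jk+m^4$, and $\tilde a_j=2\pi ij\,(\widehat{\Psi_0})_j$. Pairing $(j,k)$ with $(-j,-k)$, we get
$$\ddot\Gamma=-\frac2\pi\mu-\langle b^{(4)}_t\Psi_0,e^{iTH}\Psi_{dT}\rangle .$$
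The last term is continuous, so its primitive can be included in $Y$. ∎

## 4. Irrational horizons

In this section $T/\pi\notin\mathbb Q$, and $\Psi_0,\Psi_{dT}\in W$ have finitely many jumps. Then $(a_k)$ and $(c_k)$ are *exponential polynomials*, that is, finite linear combinations of sequences $e^{i\xi k}$ with $\xi$ real. We assume that
$$\hat b_{k-j}\,a_j\,c_k\neq0\quad\text{for some }j\neq k.\tag{4.1}$$
By evenness we may take $k>j$. The condition holds if both data have a jump and $\hat b_m\neq0$ for all $m\ge1$. It also holds for every nonconstant $b$ if both data jump at $0$ and nowhere else.

### 4.1. Quadratic exponential sums

Let $\eta(s):=(e^{is}-1)/(is)$, so that $\eta(-s)=\overline{\eta(s)}$ and $\int_{\mathbb R}|\eta|^2=2\pi$. For $0<h\le1$, with $\omega=m(2k-m)$, set
$$F_{m,h}(t):=h^{1/2}\sum_ka_{k-m}\overline{c_k}\,e^{-iTk^2}\eta(h\omega)e^{i\omega t},\qquad F_h:=\sum_{m\ge1}m^2\hat b_mF_{m,h}.$$
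By Parseval's identity, $\|F_{m,h}\|\le C$ uniformly in $m$ and $h$.

We need an elementary averaging formula. Let $(x_n)_{n\in\mathbb Z}$ be bounded, with Cesàro mean $\bar x$ in both directions. Let $\omega_n=\omega_0+\lambda n$ with $\lambda>0$, and fix $\ell$. Then
$$h\sum_nx_n\,\eta(h\omega_n)\overline{\eta(h(\omega_n-\ell))}\longrightarrow\frac{2\pi}\lambda\,\bar x\qquad(h\downarrow0).\tag{4.2}$$
Indeed, the weights are dominated by $C/(1+h^2n^2)$ and are uniformly close to $|\eta(\lambda hn)|^2$. It then suffices to approximate $|\eta|^2$ by step functions.

**Lemma 4.1.** *(i) As $h\downarrow0$, each Fourier coefficient of $F_h^2$ tends to zero. Those of $|F_h|^2$ tend to the coefficients of a function $\varrho\in L^1(\mathbb T)$ that is positive a.e.*

*(ii) Along some sequence $h\downarrow0$, the functions $|F_h|^2$ are uniformly integrable.*

*Proof.* (i) Since $\sum m^2|\hat b_m|<\infty$, we may treat each product $F_{m,h}\overline{F_{m',h}}$ (upper signs below) or $F_{m,h}F_{m',h}$ (lower signs) separately. Its $\ell$-th coefficient is a sum over the solutions of
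$$m(2k-m)\mp m'(2k'-m')=\ell .$$
If there are solutions, they are $k=k_0+nm'/g$, $k'=k_0'\pm nm/g$, where $n\in\mathbb Z$ and $g=\gcd(m,m')$. The coefficient then has the form (4.2), where $x_n$ is $e^{-iT(k^2\mp k'^2)}$ times an exponential polynomial in $n$.

By Weyl's theorem [18], $e^{2\pi iQ(n)}$ has mean zero when the real quadratic polynomial $Q$ has an irrational leading coefficient. The coefficient of $n^2$ in $k^2\mp k'^2$ is the integer $(m'^2\mp m^2)/g^2$. So the limit is zero for all products except $|F_{m,h}|^2$.

For $|F_{m,h}|^2$ only $\ell=2ml$ with $l\in\mathbb Z$ occurs. With $D_k:=a_{k-m}\overline{c_k}$, the limit is
$$\frac\pi m\,e^{iTl^2}\operatorname{mean}_k\big(D_k\overline{D_{k-l}}\,e^{-2iTlk}\big).$$
It vanishes unless $2Tl$ is congruent modulo $2\pi$ to a difference of two frequencies of $D$. As $T/\pi$ is irrational, this happens for finitely many $l$. Hence $|F_{m,h}|^2$ converges weakly, as a measure, to a nonnegative trigonometric polynomial $\varrho_m$ with average $(\pi/m)\operatorname{mean}|D|^2$.

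Thus $\varrho=\sum m^4\hat b_m^2\varrho_m$. By (4.1) one term of this sum is nonzero, and that term has finitely many zeros.

(ii) Take $h=1/q$, where $|T/\pi-p/q|\le q^{-2}$, $\gcd(p,q)=1$ and $q\to\infty$. Up to an error that is arbitrarily small in $L^2$, uniformly in $h$, we may keep finitely many $m$ and multiply $\eta$ by a smooth cutoff. It suffices to show that the resulting function is bounded uniformly in $q$.

This function is a finite combination, with bounded coefficients, of sums
$$\Theta=q^{-1/2}\sum_kw(k/q)\,e^{-iTk^2+ikx},$$
where $x$ is real and the support and $C^2$ norm of $w$ are bounded independently of $q$. Weyl differencing and two summations by parts give
$$|\Theta|^2\le\frac1q\sum_{|l|\le Cq}\Big|\sum_kw\big(\tfrac{k+l}q\big)\overline{w\big(\tfrac kq\big)}e^{-2iTlk}\Big|\le C\sum_{|l|\le Cq}\big(1+q\operatorname{dist}(lT/\pi,\mathbb Z)\big)^{-2}.$$
For $q$ consecutive values of $l$, the points $lT/\pi$ lie, modulo one, within $1/q$ of $q$ distinct equally spaced points. So the last sum is bounded. ∎

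### 4.2. The bang-bang property

**Theorem 4.2.** *Let $T/\pi\notin\mathbb Q$, let $\Psi_0,\Psi_{dT}\in W$ have finitely many jumps, and let (4.1) hold. Then $|\{\Lambda=0\}|=0$ for all $\alpha_1\in\mathbb R$, $\Psi_d\in\mathcal D$ and $u\in\mathcal U_{ad}$. In particular, every stationary control is bang-bang.*

*Proof.* The sequences $\tilde a-a$ and $\tilde c-c$ are the Fourier coefficients of measures without atoms. By Wiener's lemma, their squared moduli have mean zero. Proposition 3.4, Parseval's identity and (4.2) then give
$$h^{-1/2}\big(\dot\Lambda(\cdot+h)-\dot\Lambda\big)=\frac2\pi f_h+o(1)\ \text{ in }L^2(0,T-h),\qquad f_h:=\Im\big(e^{-i\varphi(T)}F_h\big).\tag{4.3}$$
We have $2f_h^2=|F_h|^2-\Re(e^{-2i\varphi(T)}F_h^2)$. Along the sequence of Lemma 4.1, $f_h^2$ is therefore uniformly integrable and converges weakly in $L^1$ to $\varrho/2$.

Let $E:=\{\Lambda=0\}$ and $E_h:=E\cap(E-h)$. Since $\Lambda\in H^1$, we have $\dot\Lambda=0$ a.e. on $E$. So (4.3) gives $\int_{E_h}f_h^2\to0$. As $|E\setminus E_h|\to0$, uniform integrability yields $\int_E\varrho=0$. Hence $|E|=0$. ∎

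**Remark 4.3.** If both data jump only at $0$, then $\varrho$ is constant. For $t<T$, (4.3) gives
$$\lim_{h\downarrow0}\frac1h\int_0^t|\dot\Lambda(s+h)-\dot\Lambda(s)|^2ds=\frac{32\,t}\pi\,|\Psi_0(0+)\Psi_{dT}(0+)|^2\sum_{m\ge1}m^3\hat b_m^2 .$$
So $\dot\Lambda$ has the quadratic variation of a Brownian motion, at a rate that depends neither on the control nor on the irrational horizon.

## 5. Rational horizons

In this section $T=\pi p/q$ with $p,q$ coprime positive integers.

### 5.1. Revivals

Let $\Xi:=\{r\in\mathbb Z:r\equiv pq \bmod 2\}$. Splitting $k$ into classes modulo $q$ and using Poisson's formula gives the classical identity [6]
$$\theta(x):=\sum_ke^{-iTk^2+ikx}=\frac{2\pi}q\sum_{r\in\Xi}G(r)\,\delta_{\pi r/q},\qquad G(r):=\sum_{k\bmod q}e^{i\pi(kr-pk^2)/q}.\tag{5.1}$$
The function $G$ is even and $2q$-periodic. Shifting $k$ gives $G(r+2pl)=e^{i\pi(pl^2+rl)/q}G(r)$. Since $r+2pl$ runs through $\Xi$ modulo $2q$,
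$$|G(r)|\ \text{ and }\ G(r)^{4p}e^{-i\pi r^2/q}\ \text{ are nonzero constants on }\Xi.\tag{5.2}$$

By (5.1), the operators $e^{\pm iTH}$ are finite combinations of translations. Moreover $\mu_m(t)=e^{-im^2t}\sigma_m(2mt)$, where
$$\sigma_m:=\theta*(e^{imx}d\Psi_0)*\overline{d\Psi_{dT}}$$
is a measure with total variation bounded in $m$. So $\mu$ is a locally finite measure. The atomic part $\mu_m^a$ of $\mu_m$ is obtained by replacing $\tilde a,\tilde c$ with $a,c$ in (3.3).

**Proposition 5.1.** *For $\Psi_0,\Psi_{dT}\in W$ and $u\in\mathcal U_{ad}$, $\ddot\Lambda$ is a measure, and*
$$|\ddot\Lambda|\big((0,T)\big)\le C\,\|\Psi_0\|_{BV}\big(\|\Psi_{dT}\|_{BV}+\|\Psi_d\|_{\mathcal D}\big),$$
*where $C$ depends only on $T$, $b$ and $u_\pm$.*

*Proof.* By Fejér approximation and lower semicontinuity of the total variation, we may assume that $\Psi_0,\Psi_{dT}\in V$. All terms of $S-Ru$ obey the bound pointwise, except $\langle b''\Psi_x,\Phi_x\rangle=\langle b''_ty_x,z_x\rangle$.

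Put $N:=\|\Psi_{dT}\|_{BV}+\|\Psi_d\|_{\mathcal D}$. By (5.1), $\|z(T)\|_{BV}\le CN$. So Lemma 3.2 gives majorants that do not depend on $t$:
$$\begin{aligned}|y_x(t,x)|&\le f(x):=|\Psi_0'(x)|+C\|\Psi_0\|_{BV},\\ |z_x(t,x)|&\le g(x):=|z_x(T,x)|+\int_0^T|d_x(\tau,x)|\,d\tau+CN.\end{aligned}$$
By (3.1),
$$\int_0^T|\langle b_t''y_x,z_x\rangle|\,dt\le\sum_{m\ne0}m^2|\hat b_m|\int_0^T\!\!\int_{\mathbb T}f(x+2mt)g(x)\,dx\,dt\le C\|f\|_{L^1}\|g\|_{L^1},$$
and the result follows. ∎

### 5.2. Absence of singular arcs

**Theorem 5.2.** *Let $T=\pi p/q$ in lowest terms, and let $\Psi_0,\Psi_{dT}\in W$ have finitely many jumps. Assume one of the following.*

*(a) Both data jump at $0$ and nowhere else, $q$ does not divide $48$, and $b$ is not a trigonometric polynomial.*

*(b) The sequences $(a_k)$ and $(c_ke^{iTk^2})$ are linearly independent, and $b$ belongs to a certain dense $G_\delta$ subset of $\mathcal B$ that depends only on these sequences.*

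*Then $\{\Lambda=0\}$ is nowhere dense for all $\alpha_1\in\mathbb R$, $\Psi_d\in\mathcal D$ and $u\in\mathcal U_{ad}$. In particular, a stationary control has no singular arc, and the union of its boundary arcs is dense.*

The independence in (b) means that $e^{-iTH}\Psi_0$ and $\Psi_{dT}$ both have jumps, and that their jumps are not proportional.

*Proof.* Suppose that $\Lambda=0$ on an open interval $I$. By Proposition 3.4, $Z=-Y$ is continuous on $I$. So the masses of all atoms of $\mu$ in $I$ lie on the line $e^{i\varphi(T)}\mathbb R$. It therefore suffices to prove, for every bounded open interval $I\neq\emptyset$, that
$$\text{$\mu$ has two atoms in $I$ whose masses are linearly independent over $\mathbb R$.}\tag{5.3}$$

*Case (a).* Here $\mu_m^a(t)=a_0\overline{c_0}\,e^{-im^2t}\theta(2mt)$. Let $\lambda:=2$ if $pq$ is even and $\lambda:=1$ otherwise. Consider the times
$$t=\frac{\pi\lambda s}{2qn},\qquad n\ge1,\quad\gcd(s,2qn)=1 .$$
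Such a $t$ is an atom of $\mu_m$ exactly when $m\lambda s/n\in\Xi$. This holds for $m=n$, and it forces $n\mid m$. Hence
$$\mu(\{t\})=\frac{\pi a_0\overline{c_0}}q\,n\hat b_n\big(\gamma_n(s)+\epsilon\big),\qquad\gamma_n(s):=e^{-i\pi\lambda ns/(2q)}G(\lambda s),\tag{5.4}$$
provided that $\hat b_n\ne0$, where $|\epsilon|\le|G|\sum_{l\ge2}l\,|\hat b_{nl}/\hat b_n|$.

We claim that for each $n$ there are $s_1,s_2$ coprime to $2q$ such that $\gamma_n(s_1)$ and $\gamma_n(s_2)$ are independent over $\mathbb R$. Otherwise, since $|\gamma_n|$ is constant, $\gamma_n(s)^2$ is the same for all $s$ coprime to $2q$. Then so is $G(\lambda s)^4=\gamma_n(s)^2\gamma_n(-s)^2$. By (5.2), $2q$ divides $\lambda^2(s^2-1)$, so $q$ divides $2(s^2-1)$, for all these $s$. Thus every unit modulo $q/\gcd(q,2)$ has square one. This happens only for the divisors of $24$. So $q\mid48$, a contradiction.

The numbers $\gamma_n(s)$ depend only on $n$ and $s$ modulo $4q$. So the independence survives errors $\epsilon$ below a threshold that does not depend on $n$.

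Now let $n=n_K$ maximize $m^K|\hat b_m|$ over $m\ge1$. Then $|\hat b_{nl}|\le l^{-K}|\hat b_n|$, so $\epsilon\to0$ uniformly as $K\to\infty$. Also $n_K\to\infty$, because $b$ is not a trigonometric polynomial.

Finally, count the integers $s\equiv s_i \bmod 4q$ that are coprime to $n$ and satisfy $t\in I$. By inclusion-exclusion there are at least $c\,\phi(n)-\tau(n)$ of them. Here $\phi$ is Euler's function, $\tau$ is the number of divisors, and $c>0$ is independent of $n$. This bound is positive for large $n$, so (5.4) gives (5.3).

*Case (b).* Let $\mathcal O_I$ be the set of $b\in\mathcal B$ that satisfy (5.3). For fixed $s,t$, the expression $\Im\big(\mu(\{s\})\overline{\mu(\{t\})}\big)$ is a continuous quadratic form in $b$. So $\mathcal O_I$ is open, and it is dense if it is nonempty. We will intersect these sets over the intervals with rational endpoints. It remains to rule out $\mathcal O_I=\emptyset$.

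Put $g_k:=c_ke^{iTk^2}$, so that
$$\mu_m^a(t)=\sum_ka_{k-m}\overline{g_k}\,e^{im(2k-m)t},\qquad\mu^a_m(t+\pi/m)=(-1)^m\mu_m^a(t).$$
Both $a$ and $g$ are nonzero even exponential polynomials. So they have nonzero terms of arbitrarily large index, and the set $\mathcal M:=\{m>\pi/|I|:\mu_m^a\ne0\}$ is infinite. For $m\in\mathcal M$, the number of atoms of $\mu_m$ in $I$ is finite and positive, and it tends to infinity with $m$.

Suppose that $\mathcal O_I=\emptyset$. For $m\in\mathcal M$, the choice $b=\cos mx$ shows that $\mu_m^a$ is a unimodular number $\zeta_m$ times a real measure. This holds on $I$, hence everywhere by the translation property.

Let $m'\in\mathcal M$ be so large that $\mu_{m'}$ has an atom in $I$ that is not an atom of $\mu_m$. Take $b=\cos mx+\cos m'x$, and compare the mass of $\mu$ at this point with its mass at an atom of $\mu_m$. We get $\zeta_m=\pm\zeta_{m'}$. So $\zeta:=\zeta_m^2$ does not depend on $m$, and $\mu_m^a=\zeta\,\overline{\mu_m^a}$ for all $m>\pi/|I|$.

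Comparing the Fourier coefficients at the frequency $k^2-j^2$ gives
$$a_j\overline{g_k}=\zeta\,\overline{a_k}\,g_j\qquad\text{whenever }k-j>\pi/|I| .$$
Fix $k>\pi/|I|$ with $a_k\neq0$. Then $g_j$ is a fixed multiple of $a_j$ for $j\le0$, and by evenness for all $j$. This contradicts the independence. ∎

## 6. Existence and stability of singular controls

Fix $\delta>0$, a control $u_*$ with $u_-+\delta\le u_*\le u_+-\delta$, and a corresponding trajectory $\Psi_*$ with $\Psi_*(0)\in V$. We assume that
$$R_*(t):=\|b\Psi_*(t)\|^2>0\quad\text{on }[0,T].\tag{6.1}$$
Write $D=(\alpha_1,\Psi_0,\Psi_d,\Psi_{dT})$ for the data of (P). We perturb the trackable data $D_*:=(0,\Psi_*(0),\Psi_*,\Psi_*(T))$ in one of the spaces
$$\mathcal X_V:=\mathbb R\times V\times\mathcal D\times V,\qquad\mathcal X_W:=\mathbb R\times W\times\mathcal D\times W .$$
Solutions of (P) are global minimizers.

### 6.1. Technical results

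**Lemma 6.1.** *(i) If $D_n\to D_*$ in $\mathcal X_W$ and $u_n$ solves (P) with data $D_n$, then $u_n\overset{*}{\rightharpoonup}u_*$.*

*(ii) Let $D_n\to D_*$ in $\mathcal X_V$, and let $u_n\in\mathcal U_{ad}$ satisfy $u_n\overset{*}{\rightharpoonup}u_*$. Then the corresponding switching functions satisfy*
$$\|\Lambda_n\|_{C^1}\to0,\qquad\|\ddot\Lambda_n-R_*(u_*-u_n)\|_\infty\to0 .$$

*Proof.* (i) Let $u$ be a weak$*$ limit point. Comparing with $u_*$ and using (2.1), we see that $u$ has zero cost for $D_*$. So its trajectory is $\Psi_*$, whence $(u-u_*)b\Psi_*=0$. By (6.1), $u=u_*$.

(ii) For $(D_*,u_*)$ we have $\Phi=(1+T-t)\Psi_*$. Hence $\Lambda=0$, $R=R_*$, and $S=R_*u_*$ by Lemma 3.1. By (2.1) and dominated convergence, $\Psi_n$ and $\Phi_n$ converge in $C([0,T];H^1)$. So $\Lambda_n$, $\dot\Lambda_n$, $R_n$ and $S_n$ converge in $L^\infty$. ∎

**Lemma 6.2.** *Let $u$ be stationary, and suppose that $\ddot\Lambda=R_*(u_*-u)\,dt+e$ for a finite measure $e$ on $(0,T)$. Put $\kappa:=\delta\min R_*$.*

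*(i) Let $J$ be a component of $\{\Lambda\neq0\}\cap(0,T)$, and let $n_J$ be the number of its endpoints at which $\Lambda\ne0$. Then*
$$\kappa|J|\le|e|(J)+n_J\|\dot\Lambda\|_\infty .$$
*Moreover $\sum_Jn_J\le2$.*

*(ii) Almost everywhere on $\{\Lambda=0\}$, $R_*(u-u_*)$ equals the density of the absolutely continuous part of $e$.*

*Proof.* (i) Say $\Lambda>0$ on $J=(s,t)$; the other case is symmetric. Then $u=u_-$ on $J$, and
$$\dot\Lambda(t-)-\dot\Lambda(s+)\ge\kappa|J|-|e|(J).$$
If $\Lambda(s)=0$ then $\dot\Lambda(s+)\ge0$, and if $\Lambda(t)=0$ then $\dot\Lambda(t-)\le0$. An endpoint at which $\Lambda\neq0$ must be $0$ or $T$.

(ii) We have $\dot\Lambda=0$ a.e. on $\{\Lambda=0\}$. The function $\dot\Lambda$ has bounded variation, so it is differentiable a.e., and its derivative vanishes a.e. on its zero set. This derivative is the density of the absolutely continuous part of $\ddot\Lambda$. ∎

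### 6.2. Main results

**Theorem 6.3.** *Let $T>0$, let (6.1) hold, and let $0<\varepsilon<\min(\delta,T/2)$. There is a neighbourhood of $D_*$ in $\mathcal X_V$ such that, for data in it, every solution $\hat u$ of (P) satisfies*
$$\{\Lambda=0\}=[t_1,t_2],\qquad t_1<\varepsilon,\quad t_2>T-\varepsilon,\qquad|\hat u-u_*|<\varepsilon\ \text{ a.e. on }(t_1,t_2).$$
*So $(t_1,t_2)$ is a singular arc, and $(0,t_1)$ and $(t_2,T)$ are boundary arcs if they are nonempty.*

*Proof.* Let $D_n\to D_*$ in $\mathcal X_V$, with solutions $u_n$. It suffices to prove the conclusion for large $n$. By Lemma 6.1, Lemma 6.2 applies with $\|e_n\|_\infty\to0$ and $\|\dot\Lambda_n\|_\infty\to0$.

Once $\|e_n\|_\infty\le\kappa/2$, no component has $n_J=0$. The remaining components touch $0$ or $T$, and their lengths are at most $4\|\dot\Lambda_n\|_\infty/\kappa$. On $\{\Lambda_n=0\}$ we have $|u_n-u_*|\le\|e_n\|_\infty/\min R_*$ a.e. ∎

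In particular, the finite structure and strict complementarity hypotheses of [1] hold throughout this neighbourhood.

**Theorem 6.4.** *Let (6.1) hold and let $b$ be nonconstant. The following are equivalent.*

*(a) $T/\pi$ is rational.*

*(b) Whenever $D_n\to D_*$ in $\mathcal X_W$ and $u_n$ solves (P) with data $D_n$, we have $u_n\to u_*$ in $L^1(0,T)$.*

*In that case $|\Sigma(u_n)|\to T$ for every such sequence.*

*Proof.* Assume (a). Let $\Lambda_n$ and $\Lambda_n^*$ be the switching functions of $u_n$ for the data $D_n$ and $D_*$. For a fixed control, $\Lambda-\alpha_1$ is real bilinear in $\Psi_0$ and $(\Psi_d,\Psi_{dT})$. So $\Lambda_n-\Lambda_n^*\to0$ uniformly, and by Proposition 5.1 the total variation of $\dot\Lambda_n-\dot\Lambda_n^*$ tends to zero. Hence also $\|\dot\Lambda_n-\dot\Lambda_n^*\|_\infty\to0$.

Applying Lemma 6.1(i) to $u_n$ and Lemma 6.1(ii) to $\Lambda_n^*$, we obtain
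$$\ddot\Lambda_n=R_*(u_*-u_n)\,dt+e_n,\qquad|e_n|\big((0,T)\big)\to0,\qquad\|\dot\Lambda_n\|_\infty\to0 .$$
Summing Lemma 6.2(i) over all components gives $|\{\Lambda_n\neq0\}|\to0$. Lemma 6.2(ii) gives $\int_{\{\Lambda_n=0\}}|u_n-u_*|\to0$. This proves (b). Since $|u_n-u_*|\ge\delta$ outside $\Sigma(u_n)$, we also get $|\Sigma(u_n)|\to T$.

Now let $T/\pi$ be irrational. Add $(\pi-x)/n$ to both $\Psi_*(0)$ and $\Psi_*(T)$. The resulting data converge to $D_*$ in $\mathcal X_W$ and jump only at $0$, so (4.1) holds. By Theorem 4.2 the solutions are bang-bang. Thus $\|u_n-u_*\|_{L^1}\ge\delta T$, and (b) fails. ∎

## 7. An example

All three behaviours occur with data that are analytic on $[0,\pi]$. Let $b\in C_c^\infty(0,\pi)$ be real and nonzero, let $u_-<0<u_+$ and $\alpha_1=0$, and set
$$\Psi_d(t)=e^{-it}\sin x,\qquad\Psi_0=\sin x+\varepsilon f(x),\qquad\Psi_{dT}=e^{-iT}\Psi_0 .$$
For $\varepsilon=0$ these data are trackable, with $u_*=0$.

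**Corollary 7.1.** *(i) Let $f(x)=x(\pi-x)$ and $T>0$. For small $\varepsilon$, every solution of (P) consists of one singular arc and at most two boundary arcs.*

*(ii) Let $f(x)=\pi-x$ and $T/\pi\notin\mathbb Q$. For all $\varepsilon\ne0$, every solution is bang-bang.*

*(iii) Let $f(x)=\pi-x$ and $T=\pi p/q$ in lowest terms, with $q\nmid48$. For small $\varepsilon\ne0$, every solution has infinitely many maximal boundary arcs and no singular arc. Its singular set is contained in a closed nowhere dense set, and has a measure that tends to $T$ as $\varepsilon\to0$.*

*Proof.* The function $b$ vanishes on an interval without being zero, so it is not a trigonometric polynomial. Parts (i) and (ii) follow from Theorems 6.3 and 4.2. For (iii), apply Theorems 5.2(a) and 6.4. If there were finitely many maximal boundary arcs, their dense union would have a finite complement. The singular set would then be null. ∎

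**Remark 7.2.** By the same theorems, the structure in (iii) persists under small changes of $\alpha_1$ and $\Psi_d$, and under small $H^1(0,\pi)$ perturbations of $\Psi_0$ and $\Psi_{dT}$ that vanish at $\pi$. So the finite structure hypothesis fails in a stable way once the data are allowed to violate the Dirichlet condition at one endpoint. We do not know whether the bang-bang controls in (ii) have finitely many switching times.
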